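\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\FGPR}{\texttt{FGPR}}
\newcommand{\GP}{$\mathcal{GP}$}

\title{\textbf{Federated Gaussian Processes with Unequal Sample Sizes:\\ The Price of One Prior and Inverse Square-Root Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Gaussian process regression (\FGPR) trains one prior for all devices and relies on local conditioning to personalize it. We ask what this costs when the devices have different kernels, and find that unequal sample sizes help. Suppose two devices with orthogonal designs have kernels within a factor $\kappa$ of each other and sample sizes in ratio $r$. Then one prior brings both within a fraction $\frac{(\kappa-1)^2}{4\kappa}\frac{\sqrt r}{(1+\sqrt r)^2}$ of their own Bayes risks. This bound is dimension-free, needs no stationarity, and is minimax over all shared priors up to a factor that tends to one as $\kappa\to1$. It holds at every critical point of the non-convex expected \FGPR{} objective over unrestricted kernels, provided a device with $N_k$ observations and effective dimension $d_k$ has weight proportional to $1/(d_k\sqrt{N_k})$. The usual weights can leave a loss that does not decay with $r$. We extend the bound to any number of devices, to random designs and to the empirical objective, and we find the exact exponent for Mat\'ern-type spectra.
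\end{abstract}

\section{Introduction}

In federated learning, devices train a common model without pooling their data \citep{mcmahan}. When the devices differ, a common model may suit none of them, and the standard remedy is to add device-specific parameters. \citet{yue} observed that Gaussian processes (\GP s) offer an alternative. Their method, \FGPR, learns a common \emph{prior} by minimizing a weighted sum of negative log marginal likelihoods. Each device then conditions that prior on its own data. They call this automatic personalization, and they illustrate it on multi-fidelity problems, where the devices differ in both their functions and their sample sizes.

Conditioning adapts to a device's function, but the device still predicts with a kernel chosen partly by others. For heterogeneous devices, the theory of \citet{yue} concerns convergence to a critical point and does not say how well that point predicts. Classical bounds for prediction with a wrong kernel \citep{cleveland} give a constant factor of loss, whatever the sample sizes. This leads to our question:
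\begin{quote}
\emph{How close can a single prior bring every device to the risk it would have with its own true kernel, and which aggregation weights make \FGPR{} find such a prior?}
\end{quote}
The answer is governed by the ratios of the sample sizes. The further apart these sizes are, the less the devices compete for the prior. To obtain this benefit, the usual weights, which are proportional to sample size, must be replaced by weights that favor the devices with less data.

\subsection{Summary of Contributions \& Findings}

Call the relative excess of a device's risk over its own Bayes risk its \emph{regret}.
\begin{itemize}
\item \textbf{An oracle inequality at every critical point.} The expected objective can have several local minima. Nevertheless, every critical point predicts at least as well as any competing prior, in an explicit weighted sense and with constant one. No relation among the kernels is assumed (Theorem \ref{thm:oracle}).
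\item \textbf{The price of one prior.} If the kernels are comparable and any two sample sizes differ by a factor of at least $\rho$, the worst-case regret of the best shared prior has order $\rho^{-1/2}$. This does not depend on the dimension or on the number of devices (Theorems \ref{thm:main} and \ref{thm:lower}).
\begin{itemize}
\item For separated sample sizes, every critical point attains this order under the weights $p_k\propto1/(d_k\sqrt{N_k})$. For two devices the constant is asymptotically sharp.
\item Separation is unnecessary if the kernel changes slowly with $\log N_k$ (Corollary \ref{cor}).
\end{itemize}
\item \textbf{Mat\'ern-type kernels.} For two devices with polynomial eigendecay and different signal variances, we find the exact order of both regrets and the optimal power weights. Weights that are equal or increasing in $N_k$ leave a constant regret (Theorem \ref{thm:matern}).
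\item \textbf{Designs and finite data.} The results above concern orthogonal designs and the expected objective. We transfer the main bound to well-conditioned designs (Theorem \ref{thm:design}), and to the empirical objective with random inputs and infinite-rank kernels (Theorem \ref{thm:data}).
\end{itemize}

Sec.~\ref{sec:setup} sets up the problem and Sec.~\ref{sec:theory} states the results. Secs.~\ref{sec:examples} and \ref{sec:mf} give examples, Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{The Shared-Prior Problem}\label{sec:setup}

\subsection{Background}

Let $\phi=(\phi_1,\dots,\phi_D)^\top$ be orthonormal in $L^2(\mu)$, where $\mu$ is a probability measure on the inputs. We identify a matrix $S\succeq0$ with the kernel $\phi(x)^\top S\phi(x')$. A scalar added to a matrix stands for a multiple of the identity.

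Device $k\in[K]$ has a function $f_k=\phi^\top w_k$ with $w_k\sim\mathcal N(0,C_k)$ and $C_k\succ0$. The functions of different devices may be dependent. The device observes $y_k=\Phi_kw_k+\epsilon_k$, where the $N_k$ rows of $\Phi_k$ are the features of its inputs and $\epsilon_k\sim\mathcal N(0,\sigma^2I)$ is independent noise of known variance. If $\Phi_k$ has full column rank, its least squares estimate is
\[
z_k=w_k+\mathcal N(0,E_k),\qquad E_k=\sigma^2(\Phi_k^\top\Phi_k)^{-1}.
\]
Under the prior $S$, the posterior mean and the negative log marginal likelihood are
\[
\hat w_k(S)=S(S+E_k)^{-1}z_k,\qquad L_k(S)=\tfrac12\log\det(S+E_k)+\tfrac12z_k^\top(S+E_k)^{-1}z_k,
\]
where terms free of $S$ are dropped from $L_k$. The $L^2(\mu)$ prediction risk is $R_k(S)=\mathbb E\norm{\hat w_k(S)-w_k}^2$. The Bayes risk is $R_k^*=R_k(C_k)$, and the regret is
\[
\Delta_k(S)=R_k(S)/R_k^*-1 .
\]

\subsection{The Weighted \FGPR{} Framework}

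Given weights $p_k>0$ with sum one, \FGPR{} minimizes $\sum_kp_kL_k$. Until Theorem \ref{thm:data} we study its expectation $L(S)=\sum_kp_k\mathbb EL_k(S)$, which isolates the cost of sharing a prior from the cost of estimating it. Its gradient is given by
\begin{equation}\label{eq:grad}
\Lambda(S):=2\nabla L(S)=\sum_kp_k(S+E_k)^{-1}(S-C_k)(S+E_k)^{-1}.
\end{equation}
We call $S\succeq0$ a \emph{critical point} if $\Lambda(S)\succeq0$ and $\Lambda(S)S=0$. This is the first-order condition on the positive semidefinite cone. It holds at every local minimum, and a minimum exists because $L$ is continuous and coercive.

Define the noise level and the effective dimension of device $k$ by
\[
e_k=\sigma^2/N_k,\qquad d_k=\Tr\,C_k(C_k+e_k)^{-1}.
\]
\citet{yue} take $p_k\propto N_k$. We propose
\begin{equation}\label{eq:weights}
p_k\propto\frac1{d_k\sqrt{N_k}} .
\end{equation}

\begin{remark}
The kernel $S$ is unrestricted, whereas the theory of \citet{yue} treats a three-parameter family. Our upper bounds at critical points of $L$ also cover compound kernels $S=\sum_a\theta_aP_a$, where the $P_a$ are orthogonal projections summing to $I$, such as frequency bands. Indeed, if all $C_k$ and $E_k$ have this form, so does \eqref{eq:grad}. A critical point in $\theta\ge0$ is then a critical point in $S$.
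\end{remark}

\subsection{Why Can One Prior Serve Different Kernels?}\label{sec:why}

The following heuristic is not used in the proofs. Suppose $E_k=e_kI$ and all kernels are diagonal. In a coordinate with prior variance $s$, device $k$ multiplies its data by $s/(s+e_k)$. This factor is near one when $s\gg e_k$ and near zero when $s\ll e_k$. The exact value of $s$ therefore matters mainly where $s\approx e_k$, and devices with very different sample sizes depend on different parts of the spectrum.

By \eqref{eq:grad}, the learned $s$ is an average of the true variances with weights proportional to $p_k/(s+e_k)^2$. If $p_k$ increases with $N_k$, the largest device has the largest weight in every coordinate. If $p_k$ decreases at a suitable rate, each device dominates the part of the spectrum on which it depends.

This reasoning does not extend directly to general kernels. They need not commute, and the eigenvectors of a critical point need not be those of any $C_k$. Our proof instead differentiates $L$ in the direction $(S-M)Q+Q(S-M)$, where $M$ is a competing prior and $Q$ selects part of its spectrum. The derivative is exactly a sum of inner products of prediction errors (Lemma \ref{lem:identity}).

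\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}\label{as:orth}
The designs are orthogonal: $\Phi_k^\top\Phi_k=N_kI$, so that $E_k=e_kI$.
\end{assumption}

This holds for trigonometric features on sufficiently fine regular grids. It also holds when $\mu$ is uniform on $D$ sites and each device replicates these sites equally often. In that case $S$ ranges over all kernels on the sites. Sec.~\ref{sec:general} relaxes the assumption.

Let $\kappa_{kl}\ge1$ be the least number with $\kappa_{kl}^{-1}C_k\preceq C_l\preceq\kappa_{kl}C_k$. For periodic Mat\'ern kernels with a common smoothness and any fixed variances and length scales, $\kappa_{kl}$ is bounded uniformly in $D$. Put
\[
r_{kl}=\max\Big\{\frac{N_k}{N_l},\frac{N_l}{N_k}\Big\},\qquad
\psi(\kappa)=\frac{(\kappa-1)^2}{4\kappa},\qquad
h(r)=\frac{\sqrt r}{(1+\sqrt r)^2}\le r^{-1/2}.
\]

\subsection{General Kernels}

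For a unit vector $u$, let $\mathcal E_k(S;u)$ be the mean squared error of $u^\top\hat w_k(S)$ as an estimate of $u^\top w_k$, minus that of $u^\top\hat w_k(C_k)$.

\begin{theorem}\label{thm:oracle}
(Oracle inequality) Suppose Assumption \ref{as:orth} holds and $S$ is a critical point. For every $M\succeq0$ and every unit vector $u$ with $Mu=mu$,
\begin{equation}\label{eq:oracle}
\sum_kp_k\frac{m+e_k}{e_k^2}\,\mathcal E_k(S;u)\le\sum_kp_k\frac{m+e_k}{e_k^2}\,\mathcal E_k(M;u).
\end{equation}
Moreover, with $r=\max_{k,l}r_{kl}$,
\begin{equation}\label{eq:oracle2}
\sum_kp_kN_k\{R_k(S)-R_k^*\}\le\{1+\psi(r)\}\inf_{M\succeq0}\sum_kp_kN_k\{R_k(M)-R_k^*\}.
\end{equation}
\end{theorem}

Thus, when the sample sizes are similar, no critical point is much worse than the best shared prior in weighted total excess risk. Our main theorem controls each device separately, and it improves as the sample sizes move apart.

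\begin{theorem}\label{thm:main}
(Regret of each device) Suppose Assumption \ref{as:orth} holds and $S$ is a critical point.

(1) For any weights, put $\pi_k=p_kd_k\sqrt{N_k}$. Then, for every $k$,
\begin{equation}\label{eq:main}
\Delta_k(S)\le\sum_{l\ne k}\frac{\pi_l}{\pi_k}\,\psi(\kappa_{kl})\,h(r_{kl}).
\end{equation}
Under the weights \eqref{eq:weights}, all ratios $\pi_l/\pi_k$ equal one.

(2) Under the weights \eqref{eq:weights}, we also have
\begin{equation}\label{eq:local}
\Delta_k(S)\le\frac{4\sum_{l=1}^K\psi(\kappa_{kl})\,h(r_{kl})}{\sum_{l=1}^K\kappa_{kl}^{-2}\,r_{kl}^{-5/2}} .
\end{equation}
\end{theorem}

Part (2) suits large federations. It discounts the disagreement with device $l$ by $h(r_{kl})$, and divides by an effective count of the devices that resemble device $k$.

\begin{corollary}\label{cor}
Suppose Assumption \ref{as:orth} holds and the weights are \eqref{eq:weights}. For all $K$ and $D$, every critical point satisfies the following.

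(1) If $\kappa_{kl}\le\kappa$ and $r_{kl}\ge\rho>1$ for all $k\ne l$, then $\max_k\Delta_k\le2\psi(\kappa)/(\sqrt\rho-1)$.

(2) If the $N_k$ form a geometric progression with any ratio, and $\kappa_{kl}\le r_{kl}^{\,\varepsilon}$ for some $0\le\varepsilon\le1/4$, then $\max_k\Delta_k\le c\,\varepsilon^2$ for an absolute constant $c$.
\end{corollary}

In case (2), the kernels of the smallest and the largest device may be arbitrarily far apart.

\begin{remark}
The $d_k$ need only be known roughly. If they are computed from a reference kernel within a factor $\kappa_0$ of every $C_k$, each changes by a factor of at most $\kappa_0$, so $\pi_l/\pi_k\le\kappa_0^2$ in \eqref{eq:main}. For large $D$, the weights are of order $N_k^{-1/2}/\log N_k$ under exponential eigendecay, and of order $N_k^{-1/2-1/(2b)}$ for eigenvalues $j^{-2b}$.
\end{remark}

We next compare these bounds with the best shared prior, however it is found. Fix $K\ge2$ and the sample sizes. Define the \emph{price of one prior} as
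\[
\mathcal P(\kappa)=\sup\ \inf_{S\succeq0}\ \max_k\Delta_k(S),
\]
where the supremum is over all problems that satisfy Assumption \ref{as:orth} and $\max_{k,l}\kappa_{kl}\le\kappa$.

\begin{theorem}\label{thm:lower}
(Minimax price) Let $\rho=\min_{k\ne l}r_{kl}$. Then
\[
4\psi(\sqrt\kappa)\,h(\rho)\le\mathcal P(\kappa)\le c_K\,\psi(\kappa)\,h(\rho),
\]
where $c_2=1$ and $c_K=16/3$ for $K\ge3$.
\end{theorem}

\begin{remark}
For two devices the bounds have the same dependence on $\rho$, and their ratio is $1+\psi(\sqrt\kappa)$. This ratio tends to one as $\kappa\to1$ and is at most $9/8$ for $\kappa\le4$. Within that factor, every critical point under \eqref{eq:weights} is minimax.
\end{remark}

\subsection{Mat\'ern-Type Kernels}

Theorem \ref{thm:lower} takes the worst case over spectra. For polynomial eigendecay the price can be smaller. We determine it for two devices that differ in signal variance.

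\begin{theorem}\label{thm:matern}
(Polynomial eigendecay) Suppose Assumption \ref{as:orth} holds with $K=2$, $C_1=\diag(j^{-2b})_{j\le D}$ and $C_2=\tau C_1$, where $b>1/2$ and $0<\tau\ne1$. Let $\alpha=1/(2b)$ and $r=N_2/N_1\ge1$, and assume $e_1\le1$ and $D\ge e_2^{-\alpha}$. Take $p_k\propto N_k^{-\gamma}$. The following hold with constants depending only on $b$ and $\tau$.

(1) If $\gamma\le0$, every critical point has $\Delta_1\gtrsim1$.

(2) If $0\le\gamma\le2$, every critical point has $\Delta_1\asymp r^{-\gamma(2-\alpha)/2}$ and $\Delta_2\asymp r^{-(2-\gamma)(1+\alpha)/2}$.

(3) $\inf_{S\succeq0}\max\{\Delta_1(S),\Delta_2(S)\}\asymp r^{-(1+\alpha)(2-\alpha)/3}$, and $\gamma^*=2(1+\alpha)/3$ attains this order.
\end{theorem}

\begin{remark}
Part (1) covers the usual weights ($\gamma=-1$) and the joint likelihood of independent devices ($\gamma=0$). For the Ornstein--Uhlenbeck decay $b=1$, the optimal power weights are $p_k\propto1/N_k$ and the regret has order $r^{-3/4}$.
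\end{remark}

\subsection{General Designs and Finite Data}\label{sec:general}

\begin{theorem}\label{thm:design}
(Change of design) Suppose device $k$ predicts from a statistic whose noise covariance satisfies $\chi^{-1}e_kI\preceq E_k\preceq e_kI$. For every $S\succeq0$, its regret is at most $\chi^4$ times its regret under the noise covariance $e_kI$.
\end{theorem}

\begin{remark}
A device with any full-rank design can set $e_k=\lambda_{\max}(E_k)$ and add independent $\mathcal N(0,e_kI-E_k)$ noise to $z_k$, for training only. Theorem \ref{thm:main} then applies with $\sigma^2/e_k$ in place of $N_k$, at the cost of a factor $\chi^4$, where $\chi$ is the condition number of $\Phi_k^\top\Phi_k$. The same holds for training on orthogonal mini-batches of size at least $N_k/\chi$. A batch size common to all devices removes the benefit of unequal sample sizes. The training noise levels are then equal, and the only zero of \eqref{eq:grad} is $\sum_kp_kC_k$.
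\end{remark}

Our last result uses the observed likelihoods without modification, with random inputs and kernels of infinite rank. Here $k$ indexes a fixed number $K$ of levels, each containing $n$ devices.

\begin{assumption}\label{as:random}
The functions $(\phi_j)_{j\ge1}$ are orthonormal in $L^2(\mu)$ and uniformly bounded. Device $i$ of level $k$ has a centered Gaussian function $f_{ki}$ in their closed span. Its coefficients have a fixed covariance operator $\mathcal C_k$, which lies between two positive multiples of $\diag(j^{-2b})$, where $b>1/2$. The device observes $f_{ki}$ with $\mathcal N(0,\sigma^2)$ noise at $N_k$ inputs drawn from $\mu$. Within a level, all functions, inputs and noises are independent. As $N\to\infty$, we have $N_k\asymp N$, $p_k\asymp1$,
\[
D=\lceil N^{1/(2b)}\log N\rceil\qquad\text{and}\qquad D\log^4N\le n\le N^{O(1)} .
\]
\end{assumption}

The shared prior uses the first $D$ features. Let $C_k$ be the leading $D\times D$ block of $\mathcal C_k$, and define $d_k$, $\pi_k$ and $\kappa_{kl}$ from these blocks. Let $R_k^{\mathrm B}$ be the Bayes risk, averaged over the inputs, of a device that knows the full operator $\mathcal C_k$.

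\begin{theorem}\label{thm:data}
(Random designs, empirical objective) Suppose Assumption \ref{as:random} holds. With probability tending to one, at every critical point of $\sum_kp_kn^{-1}\sum_iL_{ki}(S)$ and for every $k$, the posterior means $\hat f_{ki}$ satisfy
\[
\frac1n\sum_{i=1}^n\norm{\hat f_{ki}-f_{ki}}_{L^2(\mu)}^2\le\Big\{1+\sum_{l\ne k}\frac{\pi_l}{\pi_k}\psi(\kappa_{kl})h(r_{kl})+o(1)\Big\}R_k^{\mathrm B}.
\]
The $o(1)$ term is uniform over the critical points.
\end{theorem}

\section{Proof of Concept}\label{sec:examples}

Both examples have $D=1$ and can be checked by hand. A device with true variance $a$ and noise level $e$ has regret
\begin{equation}\label{eq:scalar}
\Delta(s)=\frac{e\,(s-a)^2}{a\,(s+e)^2}.
\end{equation}

\paragraph{Example 1: The Effect of the Weights.} Let $(C_1,e_1)=(5,100)$ and $(C_2,e_2)=(20,1)$, so that $\kappa=4$ and $r=100$. The critical point solves $p_1(s-5)/(s+100)^2=p_2(20-s)/(s+1)^2$ and is unique.
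\begin{center}
\begin{tabular}{lcccc}
\toprule
Weights & $p_1/p_2$ & $s$ & $\Delta_1$ & $\Delta_2$\\
\midrule
$p_k\propto N_k$ & $0.01$ & $19.995$ & $0.312$ & $<10^{-4}$\\
Equal & $1$ & $19.57$ & $0.297$ & $<10^{-4}$\\
Eq.~\eqref{eq:weights} & $200$ & $10$ & $5/121\approx0.041$ & $5/121\approx0.041$\\
\bottomrule
\end{tabular}
\end{center}
Theorem \ref{thm:main} guarantees $45/968\approx0.046$. The value $5/121$ is the lower bound of Theorem \ref{thm:lower}, and no shared prior has a smaller maximum regret in this example.

\paragraph{Example 2: Several Critical Points.} Let $C_1=e_1=10^4$ and $C_2=e_2=1$. Then \eqref{eq:weights} gives $p_1=100p_2$. The derivative of $L$ has signs $-,+,-,+$ at $s=1,3,10^3,10^4$, so $L$ has two local minima and a local maximum. The theorems therefore cannot be deduced from uniqueness of the critical point.

\section{Application: Multi-fidelity Modeling}\label{sec:mf}

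In the autoregressive model of \citet{kennedy}, the high-fidelity function is $f_1=cf_2+\delta$. Here $f_2$ is the low-fidelity function, $c\neq0$, and $\delta$ is an independent centered \GP. Suppose the covariance of $\delta$ is at most $\beta C_2$. It need not be stationary or commute with $C_2$. Then $c^2C_2\preceq C_1\preceq(c^2+\beta)C_2$, so
\[
\kappa_{12}\le\max\{c^{-2},\,c^2+\beta\}.
\]
Take $c=1/2$ and $\beta=1$. Under Assumption \ref{as:orth} and the weights \eqref{eq:weights}, both fidelities are within $12.1\%$ of their Bayes risks when $N_2/N_1=5$, and within $4.7\%$ when $N_2/N_1=100$. The benchmark is the best prediction from a device's own data. Co-kriging uses both datasets and can do better.

\citet{yue} raise the choice of $p_k$ in this setting as a topic for further analysis. In their experiment, the error rises once the weight on a single small high-fidelity dataset passes a threshold. Our results do not contradict this. That experiment uses a parametric kernel and includes estimation error, which $L$ excludes and which Theorem \ref{thm:data} controls by having many devices per level.

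\section{Related Work}\label{sec:related}

The framework and the idea of automatic personalization come from \citet{yue}. \citet{achituve} also combine a shared kernel with local posteriors. \citet{xieyan} add client-specific kernels, on the grounds that one global kernel is suboptimal for individual clients. Theorem \ref{thm:lower} quantifies that suboptimality. Learning an unrestricted kernel matrix from several tasks by marginal likelihood goes back at least to \citet{yu}.

\citet{cleveland} bounds the loss from a wrong covariance by a Kantorovich-type constant, and the same type of constant appears here as $\psi$. \citet{stein88,stein90} proves asymptotic efficiency of kriging under compatible covariances, and \citet{kirchner} give necessary and sufficient conditions. These works evaluate a given wrong kernel for one field. We choose one kernel for several noisy problems. The factor $h(r)$, which makes the loss vanish while the kernels stay a fixed distance apart, has no counterpart in those bounds.

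Under Assumption \ref{as:orth}, our model is a heteroscedastic empirical Bayes problem. \citet{soloff} prove oracle inequalities for nonparametric maximum likelihood when the prior is common to all units. \citet{weinstein} and \citet{chen} treat parameters that depend on the precision, by letting the fitted rule or prior depend on it too. We keep one prior and show that it can absorb such dependence in the covariance. \citet{jiang} and \citet{xie} tune misspecified shrinkage models by estimated prediction risk. The former already gives noisier areas more weight than the likelihood does. We are not aware of the minimax price, the weights \eqref{eq:weights} or the guarantee at all critical points in this literature. Lemma \ref{lem:identity} is related in spirit to the identity of \citet{verdu} between a derivative of relative entropy and mismatched mean squared error.

\section{Conclusion}\label{sec:con}

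A single \GP{} prior can be nearly Bayes optimal for devices with different kernels when their sample sizes are far apart. The worst-case regret decays as the inverse square root of the sample size ratio, and \FGPR{} attains this rate at every critical point once its weights favor the smaller devices.

Our results concern posterior means, a known noise variance and a flexible kernel class. They describe critical points and do not analyze the iteration that reaches them. It remains open how to choose the weights when there are too few devices for estimation error to be negligible.

\appendix

\section{Important Lemmas}

We write $\norm\cdot_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\norm\cdot$ for the operator or Euclidean norm. Lemmas \ref{lem:risk}--\ref{lem:compare} are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:risk}
A device with kernel $C$ and noise covariance $E$ has $R^*=\Tr(C^{-1}+E^{-1})^{-1}$ and
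\begin{align*}
\mathcal E(S;u)&=\norm{(C+E)^{1/2}\{(S+E)^{-1}-(C+E)^{-1}\}Eu}^2,\\
R(S)-R^*&=\norm{(C+E)^{-1/2}(C-S)(S+E)^{-1}E}_F^2 .
\end{align*}
In particular, $R_k^*=e_kd_k$ under Assumption \ref{as:orth}.
\end{lemma}

Let $S,M,Q\succeq0$ with $MQ=QM$. For each $l$, define $\Sigma_l=C_l+e_l$, $G_l=(S+e_l)^{-1}$, $B_l=(M+e_l)Q\succeq0$, and
\begin{equation}\label{eq:UV}
U_l=\Sigma_l^{1/2}(G_l-\Sigma_l^{-1})B_l^{1/2},\qquad
V_l=\Sigma_l^{1/2}\{(M+e_l)^{-1}-\Sigma_l^{-1}\}B_l^{1/2}.
\end{equation}

\begin{lemma}\label{lem:identity}
For every $l$,
\begin{equation}\label{eq:identity}
\Tr[G_l(S-C_l)G_l(S-M)Q]=\langle U_l,U_l-V_l\rangle .
\end{equation}
If Assumption \ref{as:orth} holds and $S$ is a critical point, then
\begin{equation}\label{eq:key}
\sum_lp_l\langle U_l,U_l-V_l\rangle\le0 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $C,C'\succ0$ with $\kappa^{-1}C\preceq C'\preceq\kappa C$, and let $e,e'>0$. Then
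\[
\norm{(C'+e')^{-1/2}(C'-C)(C+e')^{-1/2}(C+e)^{-1/2}}_F^2\le\frac{4\psi(\kappa)\Tr\,C'(C'+e')^{-1}}{(\sqrt e+\sqrt{e'})^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
(1) \citep[Theorem 1.1]{tropp} Let $v_1,\dots,v_m\in\mathbb R^D$ be independent, with $\mathbb Ev_iv_i^\top=I$ and $\norm{v_i}^2\le A$. For $0<\zeta<1$, we have $\norm{m^{-1}\sum_iv_iv_i^\top-I}\le\zeta$ with probability at least $1-2D\exp\{-\zeta^2m/(3A)\}$.

(2) \citep[Corollary 5.35]{vershynin} For $n\ge q$, the singular values of an $n\times q$ standard Gaussian matrix are all within $\sqrt q+t$ of $\sqrt n$ with probability at least $1-2\exp(-t^2/2)$.
\end{lemma}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:oracle}}

Take $Q=uu^\top$, so that $B_l=(m+e_l)uu^\top$. By Lemma \ref{lem:risk}, the two sides of \eqref{eq:oracle} are $\sum_lp_l\norm{U_l}_F^2$ and $\sum_lp_l\norm{V_l}_F^2$. Hence \eqref{eq:oracle} follows from \eqref{eq:key} and
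\begin{equation}\label{eq:polar}
2\langle U,U-V\rangle=\norm U_F^2+\norm{U-V}_F^2-\norm V_F^2 .
\end{equation}

For \eqref{eq:oracle2}, stack the vectors $\sqrt{p_le_l}\,\Sigma_l^{1/2}(G_l-\Sigma_l^{-1})u$ into a vector $x$. Define $y$ in the same way with $M$ in place of $S$. Then $\norm x^2=\sigma^{-2}\sum_lp_lN_l\mathcal E_l(S;u)$, and likewise for $y$ and $M$. Let $A$ multiply block $l$ by $1+m/e_l$. Its extreme eigenvalues satisfy $a_+/a_-\le r$. Inequality \eqref{eq:key} says that $x^\top Ax\le x^\top Ay\le\norm{Ax}\norm y$. Since $(A-a_-)(a_+-A)\succeq0$,
\[
(a_-+a_+)\,x^\top Ax\ge\norm{Ax}^2+a_-a_+\norm x^2\ge2\sqrt{a_-a_+}\,\norm{Ax}\norm x .
\]
Therefore $\norm x^2\le\frac{(a_-+a_+)^2}{4a_-a_+}\norm y^2\le\{1+\psi(r)\}\norm y^2$. Sum over an orthonormal eigenbasis of $M$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix $k$, and take $M=C_k$ and $Q=(C_k+e_k)^{-1}$ in \eqref{eq:UV}. Then $B_k=I$ and $V_k=0$. By Lemma \ref{lem:risk},
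\begin{equation}\label{eq:Uk}
\norm{U_k}_F^2=\frac{R_k(S)-R_k^*}{e_k^2}=\frac{d_k}{e_k}\Delta_k(S).
\end{equation}
The resolvent identity gives $V_l=\Sigma_l^{-1/2}(C_l-C_k)(C_k+e_l)^{-1/2}(C_k+e_k)^{-1/2}$. Also $(\sqrt{e_k}+\sqrt{e_l})^{-2}=h(r_{kl})/\sqrt{e_ke_l}$. Lemma \ref{lem:compare} therefore gives
\begin{equation}\label{eq:Vl}
p_l\norm{V_l}_F^2\le\frac{4p_ld_l\,\psi(\kappa_{kl})h(r_{kl})}{\sqrt{e_ke_l}}
=\frac{p_kd_k}{e_k}\cdot4\,\frac{\pi_l}{\pi_k}\psi(\kappa_{kl})h(r_{kl}).
\end{equation}

\paragraph{Part (1).} For $l\ne k$, we have $\langle U_l,U_l-V_l\rangle=\norm{U_l-V_l/2}_F^2-\norm{V_l}_F^2/4$. So \eqref{eq:key} yields
\[
p_k\norm{U_k}_F^2\le\frac14\sum_{l\ne k}p_l\norm{V_l}_F^2 .
\]
Substituting \eqref{eq:Uk} and \eqref{eq:Vl} proves \eqref{eq:main}.

\paragraph{Part (2).} By \eqref{eq:key} and \eqref{eq:polar},
\begin{equation}\label{eq:dist}
\sum_lp_l\norm{U_l-V_l}_F^2\le\sum_lp_l\norm{V_l}_F^2 .
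\end{equation}
Define $W(e)=\Tr[(C_k-S)(C_k+e)^{-1}(C_k-S)(S+e)^{-2}]$, so that $W(e_k)=\norm{U_k}_F^2$. The matrices $(C_k+e)^{-1}$ and $(S+e)^{-2}$ decrease with $e$, while $e(C_k+e)^{-1}$ and $e^2(S+e)^{-2}$ increase. Hence $W(e)$ is nonincreasing and $e^3W(e)$ is nondecreasing.

Fix $l$ and write $\kappa=\kappa_{kl}$ and $r=r_{kl}$. We have
\[
U_l-V_l=\Sigma_l^{1/2}(C_k+e_l)^{-1}(C_k-S)G_lB_l^{1/2}.
\]
Since $\Sigma_l\succeq\kappa^{-1}(C_k+e_l)$ and $B_l\succeq\min\{1,e_l/e_k\}I$, it follows that
\[
\norm{U_l-V_l}_F^2\ge\kappa^{-1}\min\{1,e_l/e_k\}\,W(e_l).
\]
Next, $d_l=\Tr g(C_l/e_l)$, where $g(x)=x/(1+x)$ is increasing and satisfies $g(cx)\le cg(x)$ for $c\ge1$. Thus $d_l\le\kappa\max\{1,e_k/e_l\}d_k$. There are two cases under the weights \eqref{eq:weights}.
\begin{itemize}
\item If $e_l=re_k$, then $\norm{U_l-V_l}_F^2\ge\kappa^{-1}r^{-3}W(e_k)$ and $p_l/p_k\ge\kappa^{-1}r^{1/2}$.
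\item If $e_l=e_k/r$, then $\norm{U_l-V_l}_F^2\ge\kappa^{-1}r^{-1}W(e_k)$ and $p_l/p_k\ge\kappa^{-1}r^{-3/2}$.
\end{itemize}
In both cases $p_l\norm{U_l-V_l}_F^2\ge\kappa^{-2}r^{-5/2}p_k\norm{U_k}_F^2$. Combining this with \eqref{eq:Uk}, \eqref{eq:Vl} and \eqref{eq:dist} proves \eqref{eq:local}. \qed

\subsection{Proof of Corollary \ref{cor}}

For (1), order the devices by sample size. Then $h(r_{kl})\le\rho^{-|k-l|/2}$, and the sum over $l\neq k$ is at most $2/(\sqrt\rho-1)$.

For (2), fix $k$ and put $t_l=\log r_{kl}$. Since $4\psi(\kappa)=4\sinh^2(\frac12\log\kappa)\le\kappa\log^2\kappa$, term $l$ of the numerator of \eqref{eq:local} is at most $\varepsilon^2t_l^2\exp(-t_l/4)$. Term $l$ of the denominator is at least $\exp(-3t_l)$. Let $\nu=\#\{l:t_l\le1\}$. The numbers $\log N_l$ are equally spaced, so any interval of length one contains at most $\nu$ of them. The numerator is therefore at most $2\nu\varepsilon^2\sum_{i\ge0}(i+1)^2\exp(-i/4)$, and the denominator is at least $\nu\exp(-3)$. \qed

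\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Lower bound.} Choose $k\ne l$ with $r_{kl}=\rho$, and put $s_0=\sqrt{e_ke_l}$. Take $D=1$ and $\phi_1=1$, so that Assumption \ref{as:orth} holds. Let $C_k=s_0/\sqrt\kappa$ and $C_l=s_0\sqrt\kappa$, and give every other device variance $s_0$. Lemma \ref{lem:risk} gives \eqref{eq:scalar}. For each of the devices $k$ and $l$,
\[
\Delta(s_0)=\frac{(s_0-a)^2}{as_0}\cdot\frac{es_0}{(s_0+e)^2}=4\psi(\sqrt\kappa)\,h(\rho).
\]
Because $(s-a)/(s+e)$ increases with $s$, the regret increases as $s$ moves away from $a$. Hence $\Delta_k(s)\ge\Delta_k(s_0)$ for $s\ge s_0$, and $\Delta_l(s)\ge\Delta_l(s_0)$ for $s\le s_0$.

\paragraph{Upper bound.} For $K=2$, apply Theorem \ref{thm:main} with the weights \eqref{eq:weights}. For general $K$ and $\rho\ge9$, apply Corollary \ref{cor}(1) together with $2/(\sqrt\rho-1)\le\frac{16}3h(\rho)$. For $\rho\le9$, take $S=C_1$. Lemma \ref{lem:risk} and Lemma \ref{lem:compare}, with $C'=C_k$, $C=C_1$ and $e=e'=e_k$, give $\Delta_k(C_1)\le\psi(\kappa)$. In this range $h(\rho)\ge3/16$. \qed

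\subsection{Proof of Theorem \ref{thm:matern}}

Write $\lambda_j=j^{-2b}$, $a_{1j}=\lambda_j$ and $a_{2j}=\tau\lambda_j$. The hypotheses give $d_k\asymp e_k^{-\alpha}$, so $R_k^*\asymp e_k^{1-\alpha}$. For any $S\succeq0$, let $\nu_j$ be its spectral probability measure at the $j$th coordinate vector. Computing $e_k^2\norm{\Sigma_k^{1/2}(G_k-\Sigma_k^{-1})}_F^2$ row by row gives
\begin{equation}\label{eq:rows}
R_k(S)-R_k^*=\sum_j\int q_{kj}(s)\,d\nu_j(s),\qquad
q_{kj}(s)=\frac{e_k^2(s-a_{kj})^2}{(s+e_k)^2(a_{kj}+e_k)} .
\end{equation}

\paragraph{Critical points.} Let $S$ be critical. If $Su=0$ for some $u\ne0$, then $u^\top\Lambda(S)u=-\sum_kp_ku^\top C_ku/e_k^2<0$, a contradiction. So $S\succ0$ and $\Lambda(S)=0$. In an eigenbasis of $S$, each off-diagonal entry of $\Lambda(S)$ is a strictly negative multiple of the same entry of $C_1$. Hence that basis diagonalizes $C_1$. The $\lambda_j$ are distinct, so $S=\diag(s_j)$. The diagonal equations read
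\[
s_j=\omega_{1j}a_{1j}+\omega_{2j}a_{2j},\qquad\omega_{1j}+\omega_{2j}=1,\qquad
\frac{\omega_{2j}}{\omega_{1j}}=r^{-\gamma}\Big(\frac{s_j+e_1}{s_j+e_2}\Big)^2 .
\]
Thus $s_j\asymp\lambda_j$, and
\begin{equation}\label{eq:q}
q_{kj}(s_j)\asymp\frac{e_k^2\lambda_j^2\,(1-\omega_{kj})^2}{(\lambda_j+e_k)^3}.
\end{equation}

\paragraph{Part (1).} If $\gamma\le0$, then $\omega_{2j}\ge1/2$ for all $j$. The interval $[e_1^{-\alpha}/2,e_1^{-\alpha}]$ contains of the order of $e_1^{-\alpha}$ indices, and each contributes of the order of $e_1$ to the excess risk of device 1. So $\Delta_1\gtrsim1$.

\paragraph{Part (2).} Put $\lambda_*=e_1r^{-\gamma/2}\in[e_2,e_1]$ and $J=\lambda_*^{-\alpha}\in[1,D]$. Let $\bar\lambda_j$ be the point of $[e_2,e_1]$ nearest to $\lambda_j$. Then $\omega_{2j}/\omega_{1j}\asymp(\lambda_*/\bar\lambda_j)^2$. Insert this in \eqref{eq:q}, and consider the four ranges of $\lambda_j$ separated by $e_2$, $\lambda_*$ and $e_1$. In each range,
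\[
q_{1j}(s_j)\lesssim\frac{\lambda_*^2}{e_1}\min\Big\{1,\frac{\lambda_j^2}{\lambda_*^2}\Big\},\qquad
q_{2j}(s_j)\lesssim\frac{e_2^2}{\lambda_*}\min\Big\{1,\frac{\lambda_j^2}{\lambda_*^2}\Big\}.
\]
The minima sum over $j$ to $O(J)$. For $j\in[J/2,J]$ we have $\lambda_j\asymp\lambda_*$ and $\omega_{1j}\asymp\omega_{2j}\asymp1$, so both bounds are attained up to constants. Dividing by $R_k^*$ gives
\[
\Delta_1\asymp\frac{J\lambda_*^2}{e_1^{2-\alpha}}=\Big(\frac{\lambda_*}{e_1}\Big)^{2-\alpha},\qquad
\Delta_2\asymp\frac{Je_2^{1+\alpha}}{\lambda_*}=\Big(\frac{e_2}{\lambda_*}\Big)^{1+\alpha},
\]
which are the stated orders.

\paragraph{Part (3).} At $\gamma=\gamma^*$, both orders equal $\eta:=r^{-(1+\alpha)(2-\alpha)/3}$. This gives the upper bound. Keep the corresponding $\lambda_*$ and $J$, and let $j\in[J/2,J]$. At the midpoint $m_j=(a_{1j}+a_{2j})/2$, we have $q_{kj}(m_j)/R_k^*\asymp\eta/J$ for both $k$. Each $q_{kj}$ increases away from $a_{kj}$. Hence, for every $s\ge0$, at least one $k$ has $q_{kj}(s)\ge q_{kj}(m_j)$. It follows that
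\[
q_{1j}(s)/R_1^*+q_{2j}(s)/R_2^*\gtrsim\eta/J\qquad\text{for all }s\ge0 .
\]
Integrate against $\nu_j$ and sum over these $j$. By \eqref{eq:rows}, $\Delta_1(S)+\Delta_2(S)\gtrsim\eta$ for every $S\succeq0$. \qed

\subsection{Proof of Theorem \ref{thm:design}}

Drop the index $k$. We have $\norm E\le e$ and $\norm{(C+E)^{-1/2}(C+e)^{1/2}}^2\le\chi$. Also
\[
\norm{(S+e)(S+E)^{-1}}=\norm{I+(e-E)(S+E)^{-1}}\le1+(e-e/\chi)\,\chi/e=\chi .
\]
By Lemma \ref{lem:risk}, the excess risk under $E$ is therefore at most $\chi^3$ times the excess risk under $eI$. Finally, $(C^{-1}+E^{-1})^{-1}\succeq\chi^{-1}(C^{-1}+e^{-1})^{-1}$, so the Bayes risk falls by a factor of at most $\chi$. \qed

\subsection{Proof of Theorem \ref{thm:data}}

Multiply all functions and responses by $\sqrt N$, and all covariances by $N$. This preserves critical points and risk ratios, and it makes $e_l\asymp1$. Put $d=N^{1/(2b)}$ and $\zeta=(\log N)^{-3/2}$. Then $d_l\asymp d$ and $\zeta D=o(d)$. The part $f^{>D}$ of a function beyond the first $D$ features satisfies
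\begin{equation}\label{eq:tail}
\mathbb E\norm{f^{>D}}_{L^2(\mu)}^2\lesssim ND^{1-2b}=o(d).
\end{equation}
Within a level $l$, we index the devices by $i$ and write $\norm v_n^2=n^{-1}\sum_i\norm{v_i}^2$. No constant below depends on $N$ or $S$.

\paragraph{Part I: A good event.} Since $\norm{\phi(x)}^2\lesssim D$, Lemma \ref{lem:conc}(1) and a union bound show that, with probability tending to one, all devices have full-rank designs and $\norm{E_i-e_lI}\lesssim\zeta$. On this event,
\[
z_i=w_i+E_i^{1/2}\xi_i+t_i,\qquad t_i=(\Phi_i^\top\Phi_i)^{-1}\sum_{m=1}^{N_l}\phi(x_{im})f_i^{>D}(x_{im}).
\]
Here $w_i$ holds the first $D$ coefficients of $f_i$, and $\xi_i$ is standard Gaussian and independent of $f_i$ and the inputs. For a rank-deficient design, define $\xi_i$ by an independent draw.

Given $f_i$, the summands in $t_i$ are independent, and they are centered by orthogonality. By \eqref{eq:tail}, their average has expected squared norm $O(Dd/N)=o(\zeta^2D)$. Markov's inequality gives $\norm t_n\le\zeta\sqrt D$ with probability tending to one.

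By Lemma \ref{lem:conc}(2) and $n\ge D\log^4N$, with probability tending to one, the sample second moment of $(w_i,\xi_i)\in\mathbb R^{2D}$ lies between $1-\zeta$ and $1+\zeta$ times its expectation. Let $z_i^\circ=w_i+\sqrt{e_l}\,\xi_i\sim\mathcal N(0,\Sigma_l)$, and let $\hat\Sigma_l$ be the sample second moment of these vectors. On the intersection of the events above,
\begin{equation}\label{eq:good}
\norm{z-z^\circ}_n\lesssim\zeta\sqrt D,\qquad(1-\zeta)\Sigma_l\preceq\hat\Sigma_l\preceq(1+\zeta)\Sigma_l .
\end{equation}
We work on this intersection from now on.

\paragraph{Part II: The identity for the empirical gradient.} Fix $k$ and $S\succeq0$. Take $M=C_k$ and $Q=(C_k+e_k)^{-1}$ in \eqref{eq:UV}. In level $l$, put $\tilde G_i=(S+E_i)^{-1}$ and $H_l=D+\norm{U_l}_F^2$. The matrices $G_l$, $\tilde G_i$, $Q$, $MQ$, $B_l$ and $B_l^{-1}$ have bounded operator norms. Using $\norm{\Sigma_l^{-1/2}}_F^2\lesssim D$, and the fact that $\Sigma_l$ is at most a constant times $Q^{-1}$, we obtain
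\[
\norm{G_l\Sigma_l^{1/2}}_F^2\lesssim H_l,\qquad\norm{Q\Sigma_l^{1/2}}_F^2\lesssim D .
\]
By \eqref{eq:good}, $\norm{G_lz^\circ}_n^2\lesssim H_l$ and $\norm{Qz^\circ}_n^2\lesssim D$. The identity
\[
\tilde G_iz_i-G_lz_i^\circ=\tilde G_i(z_i-z_i^\circ)-\tilde G_i(E_i-e_l)G_lz_i^\circ
\]
then gives
\begin{equation}\label{eq:resid}
\norm{\tilde Gz-G_lz^\circ}_n\lesssim\zeta\sqrt{H_l}.
\end{equation}

We have $2\nabla L_{li}(S)=\tilde G_i-\tilde G_iz_iz_i^\top\tilde G_i$ and $\tilde G_i(S-M)=I-\tilde G_i(M+E_i)$. Therefore
\begin{align*}
\Tr[2\nabla L_{li}(S)(S-M)Q]={}&\Tr Q-\Tr[\tilde G_i(M+E_i)Q]-(Qz_i)^\top\tilde G_iz_i\\
&+(\tilde G_iz_i)^\top(M+E_i)Q\,\tilde G_iz_i .
\end{align*}
Average over $i$ and make two replacements. First replace $(\tilde G_i,E_i,z_i)$ by $(G_l,e_lI,z_i^\circ)$. By \eqref{eq:good}, \eqref{eq:resid}, $\norm{\tilde G_i-G_l}\lesssim\zeta$ and the Cauchy--Schwarz inequality, the average changes by $O(\zeta H_l)$. Then replace $\hat\Sigma_l$ by $\Sigma_l$. This again changes it by $O(\zeta H_l)$, because \eqref{eq:good} implies
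\[
|\Tr[A_1^\top A_2(\hat\Sigma_l-\Sigma_l)]|\le\zeta\norm{A_1\Sigma_l^{1/2}}_F\norm{A_2\Sigma_l^{1/2}}_F
\]
for all $A_1,A_2$. The resulting expression is $\Tr[(G_l-G_l\Sigma_lG_l)(S-M)Q]$, which equals $\langle U_l,U_l-V_l\rangle$ by \eqref{eq:identity}.

Now let $S$ be a critical point of the empirical objective, and let $\hat\Lambda$ be twice its gradient there. Then $\Tr[\hat\Lambda(S-M)Q]=-\Tr[\hat\Lambda MQ]\le0$. Hence, for a constant $c$,
\[
\sum_lp_l\big\{(1-c\zeta)\norm{U_l}_F^2-\langle U_l,V_l\rangle\big\}\le c\zeta D .
\]
Completing the square for each $l\ne k$ and using $V_k=0$, we get
\[
p_k\norm{U_k}_F^2\le\frac1{4(1-c\zeta)^2}\sum_{l\ne k}p_l\norm{V_l}_F^2+o(d).
\]
Let $\Delta_k(S)$ denote the regret in the model with kernel $C_k$ and noise covariance $e_kI$. Equations \eqref{eq:Uk} and \eqref{eq:Vl} hold for every $S$, so
\begin{equation}\label{eq:emp}
\Delta_k(S)\le\sum_{l\ne k}\frac{\pi_l}{\pi_k}\psi(\kappa_{kl})h(r_{kl})+o(1).
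\end{equation}
The right side is bounded, and hence $H_k\lesssim D$.

\paragraph{Part III: The realized loss.} In level $k$, the posterior mean has coefficients $z_i-E_i\tilde G_iz_i$. By \eqref{eq:good} and \eqref{eq:resid}, these differ from $z_i^\circ-e_kG_kz_i^\circ$ by $O(\zeta\sqrt D)=o(\sqrt d)$ in $\norm\cdot_n$. The vector $z_i^\circ-e_kG_kz_i^\circ-w_i$ is a linear function of $(w_i,\xi_i)$. By Part I, its average squared norm is at most $(1+\zeta)\{1+\Delta_k(S)\}e_kd_k$, for all $S$ at once. By \eqref{eq:tail} and Markov's inequality, the tails add $o(d)$ to the average loss with probability tending to one. Thus the average loss is at most $\{1+\Delta_k(S)+o(1)\}e_kd_k$.

It remains to show that $R_k^{\mathrm B}\ge e_kd_k$. This is essentially the bound of \citet{opper}, and we include the argument. Let $u_j$ be the coordinate vectors of $\ell^2$. The series $v(x)=\sum_j\phi_j(x)\mathcal C_k^{1/2}u_j$ converges in $\ell^2$, because the $\phi_j$ are uniformly bounded and $2b>1$. Given the inputs, the posterior covariance is $\mathcal C_k^{1/2}(I+A)^{-1}\mathcal C_k^{1/2}$, where $A=\sigma^{-2}\sum_mv(x_m)\otimes v(x_m)$. We have $\mathbb EA=\mathcal C_k/e_k$. Operator convexity of the inverse gives
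\[
R_k^{\mathrm B}\ge e_k\Tr\,\mathcal C_k(\mathcal C_k+e_k)^{-1}\ge e_kd_k,
\]
where the last step uses eigenvalue interlacing for the compression $C_k$. Together with \eqref{eq:emp}, this completes the proof. \qed

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:risk}}

Under the true prior, the posterior covariance is $(C^{-1}+E^{-1})^{-1}$, which gives $R^*$. The error $\hat w(C)-w$ is uncorrelated with $z$. Hence $\mathcal E(S;u)$ is the variance of
\[
u^\top\{\hat w(S)-\hat w(C)\}=-u^\top E\{(S+E)^{-1}-(C+E)^{-1}\}z .
\]
Since $z$ has covariance $C+E$, this is the first displayed formula. For the second, sum over an orthonormal basis and use $(S+E)^{-1}-(C+E)^{-1}=(C+E)^{-1}(C-S)(S+E)^{-1}$. \qed

\subsection{Proof of Lemma \ref{lem:identity}}

Applying the resolvent identity once in each order gives
\[
U_l=\Sigma_l^{-1/2}(C_l-S)G_lB_l^{1/2},\qquad
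U_l-V_l=\Sigma_l^{1/2}G_l(M-S)(M+e_l)^{-1}B_l^{1/2}.
\]
The powers of $\Sigma_l$ cancel in the inner product, so
\[
\langle U_l,U_l-V_l\rangle=\Tr[G_l(S-C_l)G_l(S-M)(M+e_l)^{-1}B_l].
\]
Since $(M+e_l)^{-1}B_l=Q$, this is \eqref{eq:identity}. By \eqref{eq:grad}, the weighted sum over $l$ equals $\Tr[\Lambda(S)(S-M)Q]$. At a critical point this is $-\Tr[\Lambda(S)MQ]$, which is nonpositive because $\Lambda(S)\succeq0$ and $MQ\succeq0$. \qed

\subsection{Proof of Lemma \ref{lem:compare}}

Let $T=C'^{1/2}C^{-1/2}$. The matrix in the statement is the product
\[
\big[(C'+e')^{-1/2}C'^{1/2}\big]\,\big[T-(T^{-1})^\top\big]\,\big[C^{1/2}(C+e')^{-1/2}(C+e)^{-1/2}\big].
\]
The first factor has squared Frobenius norm $\Tr\,C'(C'+e')^{-1}$. The singular values $t$ of $T$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and those of the second factor are $|t-1/t|$. Its squared operator norm is therefore at most $(\kappa-1)^2/\kappa=4\psi(\kappa)$. The squared operator norm of the third factor is at most
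\[
\sup_{m>0}\frac m{(m+e)(m+e')}=\frac1{(\sqrt e+\sqrt{e'})^2}.
\]
Multiplying the three bounds proves the lemma. \qed

\end{document}
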